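# A SHORT LOCAL SEARCH PROOF FOR MULTICOMMODITY FACILITY LOCATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In metric multicommodity facility location, each client asks for one of $k$ commodities, and a facility costs a fixed amount plus an increment for each commodity it offers. Ravi and Sinha obtained a $(\log k+4)$-approximation by rounding a linear program through a reduction to set cover. We give a short, self-contained proof of this guarantee, using a local search with one kind of move. The proof needs no filtering, no representatives, and no set-cover theorem. It also gives the ratio $H_k+2+\varepsilon$ against the linear program without solving it, where $H_k$ is the $k$th harmonic number, in time polynomial in the input size and $1/\varepsilon$. The same argument covers subadditive facility costs given by explicit tables.

**Key words.** facility location, approximation algorithm, local search, potential function

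**AMS subject classifications.** 68W25, 90C27, 90B80

## 1. Introduction.

A firm with several products must decide where to build its plants and what to make in each. Making products together saves on start-up costs, while making each one near its buyers saves on transportation.

With a single product this is the metric *uncapacitated facility location* (UFL) problem. Shmoys, Tardos, and Aardal [12] gave its first constant-factor approximation. See Hajiaghayi, Mahdian, and Mirrokni [5] for the recent work that reaches the hardness threshold $1.463\ldots$.

This paper concerns *multicommodity facility location* (MCFL), in which there are $k$ commodities and the cost of a facility depends on which ones it offers. Ravi and Sinha [9, Theorem 2.5] gave a $(\log k+4)$-approximation. They also showed that the problem contains set cover, so the order $\log k$ cannot be improved unless P = NP. Constant ratios are known for restricted costs, by Shmoys, Swamy, and Levi [11] and, through local search, by Svitkina and Tardos [13]. Fleischer et al. [3] treat the nonmetric problem.

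The proof in [9], the only earlier one we know, has several stages. It solves a linear program, filters the solution as in [8, 12], and selects representative clients for each commodity. It then forms a set-cover instance of exponential size, decomposes the filtered solution into a fractional cover of small support, and invokes the integrality gap bound for sets of size at most $k$ (see Chvátal [2]). Finally, the remaining clients are routed through their representatives.

Our proof combines ideas from two local search algorithms. For UFL, Charikar and Guha [1], following Korupolu, Plaxton, and Rajaraman [7], use a move that opens one facility and closes any number of others. They bound the facility and service costs separately against a fractional solution and balance the bounds by scaling. For set cover, Gupta, Lee, and Li [4], inspired by Traub and Zenklusen [14], share the cost of a set among its elements, charge a new set $H_k$ times its cost, and measure progress by Rosenthal's potential [10]. We borrow all of these devices. Up to its error term, our Lemma 2.2 becomes the pair of bounds in [1] when $k=1$, and the $H_k$ bound in [4] when all distances vanish.

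**1.1. Our results and paper outline.** What we add is a sharing rule and a formula. The cost of a facility is divided first among its commodities, and only then among the clients of each commodity. The formula (2.2) turns a client's share into a *bid* for every facility. If the bids for some facility are large, opening it lowers a potential (Lemma 2.1). If they are small everywhere, averaging them over a fractional solution bounds the cost (Lemma 2.2). These two lemmas and a choice of parameters make up the whole proof, and no outside result is needed for the approximation ratio.

Section 2 treats linear facility costs. Theorem 2.3 gives the ratio $H_k+2+\varepsilon$ against the linear relaxation used in [9]. Since $H_k\le\ln k+1$, the choice $\varepsilon=1$ gives $\log k+4$. The theorem also gives the separate bounds on service and facility cost in [9, Theorem 2.5], for every fixed value of the trade-off parameter $\alpha$ and for the value that balances them. We obtain these guarantees with a different algorithm and do not reanalyze the one in [9]. Section 3 handles explicitly given subadditive costs, and section 4 gives two extensions.

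## 2. Multicommodity facility location.

**2.1. Model.** We are given a set $D$ of $n$ clients, a set $F$ of $m$ facilities, a metric $c$ on $D\cup F$ (zero distances are allowed), and a set $S$ of $k$ commodities. Client $j$ asks for commodity $d_j$. Opening facility $i$ in *configuration* $\sigma\subseteq S$ costs
$$f_i(\sigma)=f_i^0+\sum_{s\in\sigma}f_i^s,$$
with all terms nonnegative. Such costs are called *linear*. A solution opens facilities in chosen configurations and assigns each client to one that offers its commodity. The goal is to minimize the *facility cost*, which is the sum of the opening costs, plus the *service cost*, which is the sum of the assignment distances.

All data and parameters are rational. We write $a^+=\max\{a,0\}$, $H_r=1+\frac12+\dots+\frac1r$, $H_0=0$, and $H=H_k$.

**2.2. Overview of the algorithm for MCFL.** A *star* $(i,\sigma,J)$ consists of a facility $i$, a configuration $\sigma$, and a nonempty set $J$ of clients whose commodities lie in $\sigma$. Its cost is $f_i(\sigma)$. The algorithm maintains stars whose client sets partition $D$, and it adds a new star whenever the clients bid enough for one.

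Several stars may use the same facility. They are merged at the end, which does not raise the cost because $f_i(\sigma\cup\sigma')\le f_i(\sigma)+f_i(\sigma')$. There are two parameters: a weight $\lambda>0$ on distances and a margin $\delta>0$. Figure 2.1 states the algorithm.

| | **Algorithm BID** |
|---|---|
| Given: | An MCFL instance and parameters $\lambda,\delta>0$. |
| Returns: | Open facilities, their configurations, and an assignment of the clients. |
| 1: | Give each client $j$ its own star $(i,\{d_j\},\{j\})$, with $i$ minimizing $f_i(\{d_j\})+\lambda c_{ij}$. |
| 2: | Compute the bids $b_{ij}$ by (2.2). If no pair $(i,\sigma)$ satisfies $\sum_{j:\,d_j\in\sigma}b_{ij}>Hf_i(\sigma)+\delta$, go to step 4. |
| 3: | (*Move.*) For such a pair, let $J=\{j: d_j\in\sigma,\ b_{ij}>0\}$. Remove these clients from their stars, delete any emptied stars, and add the star $(i,\sigma,J)$. Go to step 2. |
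| 4: | Open each facility that has a star, in the union of the configurations of its stars. Assign each client to the facility of its star. |

FIG. 2.1. *Algorithm* BID.

**2.3. LP formulation.** Our benchmark is the relaxation of [9]:
$$\begin{aligned}
\min\quad&\sum_{i}\Big(f_i^0y_i^0+\sum_{s\in S}f_i^sy_i^s\Big)+\sum_{i,j}c_{ij}x_{ij}\\
\text{s.t.}\quad&\sum_i x_{ij}\ge1,\qquad 0\le x_{ij}\le y_i^{d_j},\qquad 0\le y_i^s\le y_i^0\qquad\forall i\in F,\ j\in D,\ s\in S.
\end{aligned}\tag{2.1}$$
Fix an optimal solution $(x,y)$, with facility cost $P^*$, service cost $C^*$, and value $z^*=P^*+C^*$. By lowering variables, we may assume that $\sum_i x_{ij}=1$ for all $j$ and $y_i^0=\max_j x_{ij}$ for all $i$. In particular, $\sum_i y_i^0\le n$.

**2.4. Shares and bids.** For the current stars, let $\phi(j)$ be the facility of the star containing $j$, and let $c_j=c_{\phi(j)j}$. Let $C=\sum_j c_j$, and let $P$ be the total cost of the stars.

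Partition the clients of each star by commodity into nonempty *groups*. If a star has cost $w$ and $r$ groups, each client $j$ in its group $G$ receives the *share* $q_j=w/(r|G|)$. Thus each group pays $w/r$, and $\sum_j q_j=P$. The *bid* of client $j$ for facility $i$ is
$$b_{ij}=\lambda(c_j-c_{ij})^++\big(q_j-\lambda c_{i\phi(j)}\big)^+.\tag{2.2}$$
The first term, familiar from greedy algorithms for UFL [6], is what $j$ saves in travel by going to $i$. The second is what remains of its share after paying for the trip from $\phi(j)$ to $i$. This second term is the same for all members of a group, so when it is positive they move together.

**2.5. Progress of the search.** Define the potential
$$\Phi=\lambda C+\sum_{\text{stars }T}w(T)\,H_{r(T)}\ \ge 0,$$
where $w(T)$ is the cost of $T$ and $r(T)$ is its number of groups. Let $\Phi_0$ be its value after step 1. The minimum taken for client $j$ in that step is at most the average
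$$\sum_i x_{ij}\big(f_i^0+f_i^{d_j}+\lambda c_{ij}\big)\le P^*+\lambda\sum_i c_{ij}x_{ij}.$$
Hence
$$\Phi_0\le nP^*+\lambda C^*.\tag{2.3}$$

LEMMA 2.1. *Every move lowers $\Phi$ by more than $\delta$. Consequently there are at most $\Phi_0/\delta$ moves.*

*Proof.* Let $(i,\sigma,J)$ be the new star. It has at most $k$ groups, so its term in $\Phi$ is at most $Hf_i(\sigma)$.

The set $J'=\{j: d_j\in\sigma,\ q_j>\lambda c_{i\phi(j)}\}\subseteq J$ is a union of old groups. If an old star has cost $w$, and $a$ of its $r$ groups lie in $J'$, then its term falls by at least $w(H_r-H_{r-a})\ge aw/r$. This is the total share of those $a$ groups. Therefore $\Phi$ falls by at least
$$\sum_{j\in J}\lambda(c_j-c_{ij})+\sum_{j\in J'}q_j-Hf_i(\sigma).$$

A client in $J\setminus J'$ contributes exactly $b_{ij}$ to these sums, since its bid is positive and has no second term. A client in $J'$ contributes at least $b_{ij}$, since the triangle inequality gives $c_j-c_{ij}\ge(c_j-c_{ij})^+-c_{i\phi(j)}$. So the fall is at least $\sum_{j\in J}b_{ij}-Hf_i(\sigma)>\delta$. ∎

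Moves are easy to find. Put $B_i^s=\sum_{j:\,d_j=s}b_{ij}$. The best configuration to test at facility $i$ is $\{s:B_i^s>Hf_i^s\}$. Thus an iteration takes $O(m(n+k))$ arithmetic operations, and the search stops exactly when
$$\sum_{s\in S}\big(B_i^s-Hf_i^s\big)^+\le Hf_i^0+\delta\qquad\forall i\in F.\tag{2.4}$$

**2.6. Bounding the cost of the solution.** The output is feasible, with service cost $C$ and facility cost at most $P$. One sum bounds both quantities.

LEMMA 2.2. *When the search stops,*
$$\lambda C\le HP^*+\lambda C^*+n\delta\qquad\text{and}\qquad P\le HP^*+2\lambda C^*+n\delta.$$

*Proof.* Drop the second term of (2.2), or else keep it and use $c_{i\phi(j)}\le c_{ij}+c_j$. This gives, respectively,
$$b_{ij}\ge\lambda c_j-\lambda c_{ij}\qquad\text{and}\qquad b_{ij}\ge q_j-2\lambda c_{ij}.\tag{2.5}$$
Since $\sum_i x_{ij}=1$, the sum $\sum_{i,j}x_{ij}b_{ij}$ is at least $\lambda C-\lambda C^*$ and at least $P-2\lambda C^*$.

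On the other hand, for each facility $i$ the constraints of (2.1) and the stopping condition (2.4) give
$$\begin{aligned}
\sum_j x_{ij}b_{ij}\le\sum_{s\in S}y_i^sB_i^s
&\le H\sum_{s\in S}f_i^sy_i^s+y_i^0\sum_{s\in S}\big(B_i^s-Hf_i^s\big)^+\\
&\le H\Big(f_i^0y_i^0+\sum_{s\in S}f_i^sy_i^s\Big)+\delta y_i^0.
\end{aligned}$$
Summing over $i$ shows that $\sum_{i,j}x_{ij}b_{ij}\le HP^*+n\delta$. ∎

It remains to choose $\lambda$ and $\delta$.

THEOREM 2.3. *With suitable parameters, Algorithm BID is a deterministic polynomial-time $(\log k+4)$-approximation for metric MCFL with linear costs. More precisely:*

(a) *For every $\varepsilon>0$, it finds a solution of cost at most $(H_k+2+\varepsilon)z^*$ in at most $3n^2H_k/\varepsilon$ moves, without solving (2.1).*

(b) *For every $\alpha\in(0,1)$, given the values $P^*$ and $C^*$ from (2.1), it finds in $O(n^2/(1-\alpha))$ moves a solution with*
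$$\text{(i) service cost at most }\frac{3}{1-\alpha}\,C^*,\qquad\text{(ii) facility cost at most }\frac{H_k}{\alpha}\,P^*.$$

*Proof.* (a) Take $\lambda=H/2$ and perform step 1. If $\Phi_0=0$, the initial solution costs nothing and we return it. Otherwise take $\delta=\varepsilon\Phi_0/(3n^2H)$. Lemma 2.1 gives the number of moves. By (2.3) we have $\Phi_0\le nHz^*$, so $3n\delta\le\varepsilon z^*$. Lemma 2.2 and $H\ge1$ now yield
$$P+C\le(H+2)P^*+(H+1)C^*+\Big(1+\frac2H\Big)n\delta\le(H+2+\varepsilon)z^*.$$
For $\varepsilon=1$ the ratio is $H+3\le\log k+4$.

(b) Suppose first that $P^*,C^*>0$, and define $\lambda$ and $\delta$ by
$$\lambda C^*=n\delta=\frac{1-\alpha}{3\alpha}\,HP^*.$$
Lemma 2.2 gives
$$C\le\Big(\frac{3\alpha}{1-\alpha}+2\Big)C^*\le\frac{3}{1-\alpha}\,C^*,\qquad P\le HP^*+3\lambda C^*=\frac H\alpha\,P^*.$$
By (2.3), the number of moves is at most $\Phi_0/\delta\le n+3\alpha n^2/((1-\alpha)H)$.

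If $P^*$ or $C^*$ is zero, replace it by a positive number so small that its bound in (i) or (ii) is below every positive distance and cost in the input. Inequality (2.3) and Lemma 2.2 remain true when $P^*$ and $C^*$ increase. The calculation above therefore applies, and it forces the corresponding cost to be zero. ∎

Since $H_k\le\log k+1$, bounds (i) and (ii) imply those of [9, Theorem 2.5]. They balance at $\alpha=H/(H+3)$, where both coefficients equal $H+3$ and there are at most $n^2+n$ moves.

## 3. General (nonlinear) facility costs.

Now suppose only that each $f_i$ is nonnegative and *subadditive*, meaning $f_i(\sigma\cup\sigma')\le f_i(\sigma)+f_i(\sigma')$. As in [9], it is given by a table of $2^k$ values. Monotonicity is not assumed.

**3.1. Algorithm and LP formulation.** In step 1, give client $j$ the star $(i,\sigma,\{j\})$ that minimizes $f_i(\sigma)+\lambda c_{ij}$ over all $i$ and all $\sigma\ni d_j$. In step 2, test every pair $(i,\sigma)$. An iteration then takes time polynomial in $n$, $m$, and $2^k$.

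The relaxation in [9] for this case is
$$\min\ \sum_{i,\sigma}f_i(\sigma)y_i^\sigma+\sum_{i,j,\sigma}c_{ij}x_{ij}^\sigma\qquad\text{s.t.}\quad\sum_{i,\sigma}x_{ij}^\sigma\ge1\ \ \forall j,\qquad x_{ij}^\sigma\le y_i^\sigma,\qquad x,y\ge0,\tag{3.1}$$
where we set $x_{ij}^\sigma=0$ unless $d_j\in\sigma$. Define $P^*$, $C^*$, and $z^*$ from an optimal solution. As before, we may assume that $\sum_{i,\sigma}x_{ij}^\sigma=1$ for all $j$ and that $\sum_{i,\sigma}y_i^\sigma\le n$.

**3.2. Bounding the cost.** The next theorem contains the guarantees of [9, Theorem 3.2].

THEOREM 3.1. *For metric MCFL with subadditive costs given by tables, Theorem 2.3 holds with (3.1) in place of (2.1).*

*Proof.* Step 4 needs only subadditivity, and Lemma 2.1 needs only nonnegative costs. Inequality (2.3) follows by averaging with the weights $x_{ij}^\sigma$. By (2.5), the sum $\sum_{i,j,\sigma}x_{ij}^\sigma b_{ij}$ is at least $\lambda C-\lambda C^*$ and at least $P-2\lambda C^*$. When the search stops, this sum is at most
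$$\sum_{i,\sigma}y_i^\sigma\sum_{j:\,d_j\in\sigma}b_{ij}\le\sum_{i,\sigma}y_i^\sigma\big(Hf_i(\sigma)+\delta\big)\le HP^*+n\delta.$$
So Lemma 2.2 holds, and the proof of Theorem 2.3 applies unchanged. ∎

## 4. Extensions.

**4.1. Few commodities per facility.** Suppose that facility $i$ may offer only commodities from a list $S_i$ of size at most $t$, and that every demanded commodity is on some list. Restrict the algorithm and the relaxations accordingly. A new star now has at most $t$ groups, so Lemma 2.1 holds with $H=H_t$. Elsewhere the analysis needs only $H\ge1$. Both theorems therefore hold with $t$ in place of $k$ in their cost bounds, which recovers the ratio $\log t+4$ of [9, section 4.2].

**4.2. Nonunit demands.** Suppose that client $j$ has a demand $u_j>0$ and pays $u_jc_{ij}$ for service, while facility costs remain independent of volume. Divide each group's payment in proportion to the demands, and replace $\lambda$ by $\lambda u_j$ in the bid and the initial choice of client $j$. The ratio $q_j/u_j$ is constant on each group, so the set $J'$ in Lemma 2.1 is still a union of groups. The other inequalities hold client by client with the same replacement, and both theorems carry over.

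## 5. Conclusion.

The logarithmic guarantee for metric MCFL follows from one local move and one potential. The harmonic number is $H_k$ rather than $H_n$ because the potential counts the commodities of a star and not its clients. The triangle inequality is what allows the clients of one commodity to leave a star together. For set cover, larger moves and a modified potential give ratios slightly below $H_k$ [4]. We leave open whether those refinements also help for MCFL.
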